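\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calG{\mathcal{G}}
\def\calP{\mathcal{P}}
\def\calW{\mathcal{W}}
\def\eps{\varepsilon}

\begin{document}
\title{Shape without Location:\\ The Sample Complexity of the Disjoint Support Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modes and the skewness of a conditional density are hard to see when its location varies much more than its spread. The usual remedy is to subtract an estimated conditional mean. If the mean is $\alpha$-H\"older in $d$ covariates with constant $\Lambda$, where $\alpha\le1$, this takes on the order of $M=\Lambda^{d/\alpha}$ observations. In this paper, we show that the shape can be learned from polynomially fewer observations than the location, and we find the exact exponent. Up to a logarithmic factor, the sample complexity is $M^\gamma$ with $\gamma=\min\{2/3,\,(3d+4\alpha)/(5d+4\alpha)\}$. An estimator built from close triples of observations attains this bound, even when the shape depends on the covariates. Below it, no test separates a fixed unimodal shape from a fixed multimodal one. We also find the minimax rate for the third moment of the errors at every $\Lambda$, up to a logarithmic factor. For fixed $\Lambda$ it is $n^{-5\alpha/(4\alpha+d)}+n^{-1/2}$.
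\end{abstract}

\section{Introduction}

A conditional density tells us where the response is located and what its distribution looks like around that location. The second piece of information, which includes modality and skewness, is the usual reason for going beyond regression. It is easily lost when the location moves over a range much wider than the noise. Gao and Hastie (2022) call this the \emph{disjoint support} problem, and give an example in which it erases a bimodality from their estimator LinCDE. Their remedy is centering: fit the conditional mean, subtract it, and estimate the conditional density of the residuals.

Centering ties the cost of the shape to the cost of the location. Suppose that $M$ cells are needed to cover the covariate space so that the mean varies within each cell by no more than the noise. Residuals resemble errors only when most cells contain data, and $M$ grows exponentially with the dimension. It is natural to ask whether this cost belongs to the problem or to the method. Must we know where a conditional density is before we can learn what it looks like?

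In this paper, we show that we need not, and we determine how many observations the shape requires. For a mean that is $\alpha$-H\"older in $d$ covariates, $\alpha\le1$, the answer is $M^{\gamma}$ up to a logarithmic factor, where
\begin{align}\label{eq:gamma}
\gamma=\begin{cases}2/3,& d\le4\alpha,\\[3pt] \dfrac{3d+4\alpha}{5d+4\alpha},& d>4\alpha.\end{cases}
\end{align}
The exponent decreases toward $3/5$ as the dimension grows. At this sample size almost every cell is empty, and the mean at a typical observation can differ from the mean at its nearest neighbor by far more than the noise. The information comes from the few observations that happen to have unusually close neighbors.

The main difficulty is to show that nothing does better. We construct a random mean function that imitates skewness of the errors, by letting its roughness at fine scales depend on its value at coarse scales. The same construction gives the minimax rate for the third moment of the errors, including in the classical setting of a fixed H\"older ball.

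Section~\ref{sec:background} sets up the problem and reviews earlier work. The argument then has three steps.
\begin{itemize}
\item Section~\ref{sec:centering} shows that centering needs on the order of $M$ observations.
\item Section~\ref{sec:triples} constructs an estimator from close triples.
\item Section~\ref{sec:hiding} constructs mean functions that hide a change of shape.
\end{itemize}
Section~\ref{sec:main} states the two main theorems, and Section~\ref{sec:discussion} discusses open questions. The proofs are collected in the appendix.

\section{Background}\label{sec:background}

This section fixes the model and places our results in the literature.

\subsection{Problem Formulation}

We observe $n$ independent copies $(X_i,Y_i)$ of a pair with $X\in[0,1]^d$ and
\begin{align*}
Y=m(X)+\eps,\qquad X\sim f_X,\qquad \eps\mid X=x\ \sim\ g(\cdot\mid x).
\end{align*}
The density $g(\cdot\mid x)$ has mean zero. We call it the \emph{shape} at $x$. It is the target of the density estimation stage that follows centering.

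Fix $0<\alpha\le1$ and a sufficiently large constant $L$. Distances $|x-x'|$ between covariates are in the maximum norm. Let $\calG$ be the set of mean-zero densities on $\RR$ that are $L$-Lipschitz and bounded by $Le^{-|y|}$. For $\Lambda\ge1$, the class $\calP(\Lambda)$ consists of the laws satisfying, for all $x,x',y$,
\begin{itemize}
\item[(A1)] $|m(x)-m(x')|\le\Lambda|x-x'|^\alpha$;
\item[(A2)] $1/L\le f_X(x)\le L$ and $|f_X(x)-f_X(x')|\le L|x-x'|^\alpha$;
\item[(A3)] $g(\cdot\mid x)\in\calG$ and $|g(y\mid x)-g(y\mid x')|\le Le^{-|y|}|x-x'|^\alpha$.
\end{itemize}
All of $m$, $f_X$ and $g$ are unknown. The subclass in which $g$ does not depend on $x$ is $\calP_0(\Lambda)$.

The parameter $\Lambda$ compares the variation of the location with the size of the noise, so the disjoint support problem is the case of large $\Lambda$. The number of cells mentioned in the introduction is of order
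\begin{align*}
M=\Lambda^{d/\alpha}.
\end{align*}
We define the \emph{sample complexity} $n^*(\Lambda,\delta)$ as the least $n$ for which some estimator satisfies
\begin{align*}
\PP\Big(\sup_y|\hat g(y\mid x)-g(y\mid x)|>\delta\Big)\le\frac14\qquad\text{for every $x$ and every law in $\calP(\Lambda)$.}
\end{align*}
Estimators may depend on $d,\alpha,L,\Lambda$ and $\delta$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,\alpha,L$ and, where one appears, the order of a moment.

\subsection{Literature}

Three lines of work bear on the problem: residual-based estimation, variance estimation, and repeated measurements.

Residual-based methods estimate the mean first. Mean corrections for conditional densities go back at least to Hyndman et al.\ (1996). Akritas and Van Keilegom (2001) analyze the distribution function of residuals. Efromovich (2005) shows that the error density can be estimated with oracle accuracy when a univariate regression function is smooth enough, and Samb (2010) studies the effect of the dimension on kernel estimators. These results concern a fixed regression problem in which the residuals converge to the errors.

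For the variance, it is well known that estimating the mean can be bypassed. Wang et al.\ (2008) find the minimax rate for equally spaced designs. With a random design, close pairs give the rate $n^{-4\alpha/(4\alpha+d)}+n^{-1/2}$ when $\alpha\le1$ (Robins et al., 2008; Shen et al., 2020). Smoother means with rough design densities are treated by Dobriban et al.\ (2026), whose estimator also uses two spatial scales, and by Aronow and Lopatto (2026). In linear models, Kong and Valiant (2018) estimate the noise variance from far fewer observations than the regression needs. Evans and Jones (2008) estimate higher error moments from differences with near neighbors. Their estimator averages over all observations, so it relies on typical neighbors having similar means.

When several responses share exactly the same unknown location, the error law can be recovered by an identity of Kotlarski (1967); see Li and Vuong (1998) for estimation. The use of third-order statistics to recover an object up to translation is also familiar from multireference alignment (Perry et al., 2019).

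Our estimator combines close pairs with Kotlarski's identity, and we claim neither idea. The contribution is the balance between the distance within a pair and the distance to a third observation, together with a lower bound showing that this balance is optimal. We know of no earlier determination of the sample complexity of the shape, or of the minimax rate in Theorem~\ref{thm:skew}.

\section{Centering}\label{sec:centering}

We first record what centering costs. Let $\hat m$ be any estimator computed from $n$ observations, and let $(X,Y)$ be a new observation. Suppose the errors have the standard normal density $\phi$. Given $X$ and the training sample, the residual $Y-\hat m(X)$ has density $\phi(m(X)-\hat m(X))$ at zero, while the correct value is $\phi(0)$.

\begin{proposition}[Cost of centering]\label{prop:center}
Let $X$ be uniform and let $\eps$ be standard normal and independent of $X$. For every estimator $\hat m$ there is an $m$ satisfying (A1) such that
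\begin{align*}
\EE\,\phi\big(m(X)-\hat m(X)\big)\le\phi(0)-c\,e^{-2n/M}.
\end{align*}
\end{proposition}

The proof is the usual empty-cell argument. It shows that the law of out-of-sample residuals cannot approach the shape uniformly unless $n/M\to\infty$, whichever regression method is used.

The variance is much cheaper. About $n^2/M$ pairs of observations share a cell, and their differences reveal the variance once $n\gg M^{1/2}$. Differences cannot reveal the shape, however, because $\eps_1-\eps_2$ has the same law under a density and under its mirror image.

\section{Estimation from Close Triples}\label{sec:triples}

In this section we break that symmetry with a third observation. Let $\eps_1,\eps_2,\eps_3$ be independent draws from $g\in\calG$, and put
\begin{align*}
u_p(g)=\EE(\eps_1-\eps_2)^p,\qquad v_p(g)=\EE\big[(\eps_1-\eps_3)(\eps_1-\eps_2)^p\big],\qquad p\ge0.
\end{align*}
The ratio $\EE[(\eps_1-\eps_3)e^{t(\eps_1-\eps_2)}]/\EE e^{t(\eps_1-\eps_2)}$ is the derivative of the cumulant generating function of $g$. This is a form of Kotlarski's identity. In terms of the cumulants $\kappa_j$ of $g$, it says
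\begin{align}\label{eq:kotlarski}
v_p(g)=\sum_{j=1}^p\binom pj\kappa_{j+1}\,u_{p-j}(g).
\end{align}
Since $u_0=1$, the numbers $u_p(g)$ and $v_p(g)$ determine every cumulant, and hence determine $g$.

The difference $\eps_1-\eps_3$ enters $v_p$ only linearly. An error in it can therefore average out, and the third observation need not be as close as the second.

\subsection{The Procedure}

Choose dyadic side lengths $h\le\ell\le b\le1$ and a number of moments $p_0$. To estimate the shape at $x$, we work in the dyadic cube of side $b$ that contains $x$.

\begin{itemize}
\item \textit{Matching.}
\begin{enumerate}
\item Call a dyadic subcube of side $\ell$ \emph{active} if it contains exactly three observations, with indices $i<j<k$, and $X_i,X_j$ lie in the same dyadic cube of side $h$.
\item In each active cube, compute $U=Y_i-Y_j$ and $V=Y_i-Y_k$.
\end{enumerate}
\item \textit{Fitting.}
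\begin{enumerate}
\item Let $\hat u_p$ and $\hat v_p$ be the averages of $U^p$ and $VU^p$ over the active cubes. Empty averages are zero.
\item Let $\hat g(\cdot\mid x)$ minimize $\sum_{p\le p_0}\{|\hat u_p-u_p(g)|+|\hat v_p-v_p(g)|\}$ over $g\in\calG$.
\end{enumerate}
\end{itemize}

To estimate only the third moment $\kappa_3=\EE\eps^3$ in $\calP_0(\Lambda)$, we take $b=1$. The estimator $\hat\kappa_3$ is the average of $(U-\hat u_1)^2(V-\hat v_0)$, clipped to the interval $[-12L,12L]$, which contains $\kappa_3$.

\subsection{Choice of the Scales}

Three quantities govern the error:
\begin{align*}
D=\Lambda h^\alpha,\qquad A=\Lambda\ell^\alpha,\qquad \bar N=n^3h^d\ell^db^d.
\end{align*}
Here $D$ and $A$ bound the contributions of the mean to $U$ and $V$, and $\bar N$ is the order of the expected number of active cubes.

\begin{proposition}[Error of the moment estimates]\label{prop:moments}
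Suppose $n\ge C$, $n\ell^d\le1$ and $D\le1$.
\begin{itemize}
\item[(i)] Under any law in $\calP(\Lambda)$ there is an event $E$ of probability at least $1-C/\bar N$ such that, for $g_x=g(\cdot\mid x)$ and each $p$,
\begin{align*}
\EE\big[\{|\hat u_p-u_p(g_x)|+|\hat v_p-v_p(g_x)|\}\mathbf 1_E\big]\le C\Big(D+b^\alpha+AD^2+A\ell^\alpha+\frac{1+A}{\sqrt{\bar N}}\Big).
\end{align*}
\item[(ii)] Under any law in $\calP_0(\Lambda)$, with $b=1$,
\begin{align*}
\{\EE(\hat\kappa_3-\kappa_3)^2\}^{1/2}\le C\Big(AD^2+\frac{1+A}{\sqrt{\bar N}}\Big).
\end{align*}
\end{itemize}
\end{proposition}

Proposition~\ref{prop:moments} explains the two cases in \eqref{eq:gamma}. Moving the third observation away increases $A$, and the pair must then tighten to $D\asymp A^{-1/2}$ to keep the bias fixed. For $A\ge1$ and fixed $b$, the effective number of triples is
\begin{align*}
\frac{\bar N}{A^2}\asymp\frac{n^3}{M^2}\,A^{d/(2\alpha)-2}.
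\end{align*}
If $d\le4\alpha$, nothing is gained, and we need $n^3\gg M^2$. If $d>4\alpha$, the third observation should be an ordinary neighbor, at distance $\ell\asymp n^{-1/d}$. Then $A\asymp(M/n)^{\alpha/d}$, and we need $n\gg M^\gamma$.

Balancing the two terms in part (ii) and optimizing over $\ell$ gives the rate
\begin{align}\label{eq:rho}
\rho_n=\Big\{\frac{M^{3/2}}{n^3}\min_{0<\ell\le n^{-1/d}}\frac{\max(1,\Lambda\ell^\alpha)^2}{\ell^{d/2}}\Big\}^{2\alpha/(4\alpha+d)}.
\end{align}
The minimum is attained at $\ell=M^{-1/d}$ if $n\le M$ and $d\le4\alpha$, and at $\ell=n^{-1/d}$ otherwise. Explicitly,
\begin{align}\label{eq:rho2}
\rho_n=\begin{cases}
(M^3/n^5)^{\alpha/(4\alpha+d)},& n\ge M,\\
(M^2/n^3)^{2\alpha/(4\alpha+d)},& n\le M,\ d\le4\alpha,\\
(M^{3+4\alpha/d}/n^{5+4\alpha/d})^{\alpha/(4\alpha+d)},& n\le M,\ d>4\alpha.
\end{cases}
\end{align}
In particular, for $n\le M$ the rate $\rho_n$ is a positive power of $M^\gamma/n$.

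\section{Hiding the Shape in the Mean}\label{sec:hiding}

We now show that larger groups of observations, or a better use of triples, cannot improve the exponent. We need two shapes that differ, and random mean functions that conceal the difference.

\subsection{The Shapes}

We change the third cumulant and leave every other cumulant fixed. This is impossible starting from a normal density, but possible starting from one with exponential tails.

\begin{claim}\label{claim:shapes}
There are absolute constants $s>0$ and $0<\bar\rho\le1$, and densities $g_\rho\in\calG$ for $0\le\rho\le\bar\rho$, with the following properties.
\begin{itemize}
\item[(i)] The third moment of $g_\rho$ is $\rho$, and $|g_\rho-g_0|\le C\rho\,g_0$.
\item[(ii)] $\frac{d}{d\rho}\int Fg_\rho=\frac16\int F'''g_\rho$ for every bounded smooth $F$ with bounded derivatives.
\item[(iii)] Each $g_\rho$ is the convolution of a probability density with $N(0,s^2)$.
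\item[(iv)] The density $g_0$ is unimodal, and $g_\rho$ has at least two modes for $\rho>0$.
\end{itemize}
\end{claim}

\subsection{The Mean Functions}

A rapidly varying, skewed component of $m$ can cancel the third cumulant of the errors at an isolated observation. A close pair exposes this device, because its two members share the component but not their errors. The evidence is a correlation between the squared difference of the two responses and their sum.

We remove that correlation by letting the amplitude of a finer component of $m$ depend on the value of a coarser one. The mechanism is the one by which correlated volatility produces skewness in models of asset prices (Heston, 1993). A component at scale $h$ is driven by one at scale $\ell$, with $h^2\ell$ held fixed across a geometric sequence of scales. The corrections telescope. What remains visible is confined to extremely close pairs and to triples like those of Section~\ref{sec:triples}.

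\begin{proposition}[Indistinguishability]\label{prop:hide}
Let $X$ be uniform and independent of $\eps$. Suppose $n\ge C$, $M\le n^2$, and
\begin{align}\label{eq:cond}
\frac1n\le\rho\le\bar\rho,\qquad \rho\,(\log n)^8\le\min\{\rho_n,\ (M/n)^{3\alpha/d}\}.
\end{align}
There are priors $\Pi_0,\Pi_1$ on functions satisfying (A1) such that the law of the sample with $m\sim\Pi_0$ and $\eps\sim g_0$ is within total variation distance $1/4$ of its law with $m\sim\Pi_1$ and $\eps\sim g_\rho$.
\end{proposition}

The proof computes no likelihood ratio. It joins the two laws by a path whose derivative is a third-order differential operator, and bounds that operator by Gaussian integration by parts.

\section{Sample Complexity and Minimax Rates}\label{sec:main}

Propositions~\ref{prop:moments} and~\ref{prop:hide} match, which gives our main result.

\begin{theorem}[Sample complexity of the shape]\label{thm:shape}
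Let $\gamma$ be as in \eqref{eq:gamma}. There is a $\delta_0>0$ such that, for each $0<\delta\le\delta_0$ and all sufficiently large $\Lambda$,
\begin{align*}
\frac{M^\gamma}{(\log M)^C}\le n^*(\Lambda,\delta)\le C_\delta\,M^\gamma,
\end{align*}
where $C_\delta$ does not depend on $\Lambda$. The lower bound holds even when $X$ is uniform, the errors are independent of $X$, and the task is only to test the unimodal shape $g_0$ against the multimodal shape $g_{\bar\rho}$ with both error probabilities at most $1/4$.
\end{theorem}

Thus, throughout the range $M^\gamma\ll n\le M$, the shape is estimable although every centering fails in the sense of Proposition~\ref{prop:center}. Since $\gamma>3/5$, the shape is also polynomially harder than the variance. Letting the shape vary with the covariates as in (A3) does not change the exponent.

For the third moment we can follow the error at every sample size.

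\begin{theorem}[Minimax rate for the third moment]\label{thm:skew}
For all $\Lambda\ge1$ and $n\ge C$,
\begin{align*}
\frac{c\min\{1,\rho_n+n^{-1/2}\}}{(\log n)^8}\le\inf_{\tilde\kappa}\sup_{\calP_0(\Lambda)}\{\EE(\tilde\kappa-\kappa_3)^2\}^{1/2}\le C\min\{1,\rho_n+n^{-1/2}\},
\end{align*}
where the infimum is over all estimators and $\rho_n$ is given by \eqref{eq:rho2}.
\end{theorem}

For fixed $\Lambda$ the rate is $n^{-5\alpha/(4\alpha+d)}+n^{-1/2}$. The third moment is therefore estimable at the parametric rate exactly when $\alpha\ge d/6$, while the known rate for the variance is parametric only when $\alpha\ge d/4$. The order of difficulty reverses for large $\Lambda$, where the variance becomes estimable first.

\section{Discussion}\label{sec:discussion}

Centering divides conditional density estimation into a location problem and a shape problem, and solves them in that order. We have shown that the second problem does not depend on solving the first, and that its sample complexity has the smaller exponent \eqref{eq:gamma}. The full conditional density still requires the location. The gain applies to questions about modality, skewness and other features of the distribution around its mean.

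Several questions remain open.
\begin{itemize}
\item \textit{Smoother means.} For $\alpha>1$, nearly collinear triples cancel the linear part of $m$, so the geometry of a triple matters as well as its size. We do not know the exponent in this case.
\item \textit{Dependence on the accuracy.} The constant $C_\delta$ comes from a compactness argument and is not explicit. We obtain the full rate only for the third moment, and we have not determined whether any logarithmic factor is necessary.
\item \textit{Nuisance covariates.} The matching step treats all covariates alike. It would be useful to match within the leaves of a tree, so that only influential covariates enter the exponent.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:center}}

\begin{proof}
Let $k=\lceil\Lambda^{1/\alpha}\rceil+1\le3\Lambda^{1/\alpha}$, and divide the unit cube into $k^d\ge\max(2,M)$ equal cubes. On the cube $J$ put $m(x)=\frac12\sigma_J\Lambda\operatorname{dist}(x,\partial J)^\alpha$, with independent uniform signs $\sigma_J$. Then (A1) holds, and $|m|\ge1/24$ on the concentric subcube of half the side.

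With probability $2^{-d}(1-k^{-d})^n\ge2^{-d}e^{-2n/M}$, the new covariate falls in such a subcube of a cube $J$ that contains no training point. On this event $\sigma_J$ is conditionally independent of $\hat m(X)$, so $|m(X)-\hat m(X)|\ge1/24$ with conditional probability at least $1/2$. The inequality therefore holds on average over the signs, and hence for some choice of them.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:moments}}

\begin{proof}
\textit{The number of active cubes.} Write $P_J=\PP(X\in J)$. A cube $J$ of side $\ell$ has $P_J\asymp\ell^d$ and $P_J\le L/n$, so it contains exactly three observations with probability of order $(n\ell^d)^3$. Given this, it is active with probability $\sum_I(P_I/P_J)^2\asymp(h/\ell)^d$, where $I$ runs over its subcubes of side $h$. The number $N$ of active cubes therefore has $\EE N\asymp\bar N$.

For $J\ne J'$, the probability that both are active, divided by the product of the two probabilities, is
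\begin{align*}
\frac{\binom{n-3}3}{\binom n3}\cdot\frac{(1-P_J-P_{J'})^{n-6}}{\{(1-P_J)(1-P_{J'})\}^{n-3}}\le(1-P_J-P_{J'})^{-3}\le1+\frac Cn.
\end{align*}
Hence $\operatorname{Var}N\le\EE N+C(\EE N)^2/n\le C\,\EE N$. By Chebyshev's inequality, $E=\{N\ge\EE N/2\}$ has probability at least $1-C/\bar N$.

In an active cube, write
\begin{align*}
U=\eps_i-\eps_j+\Delta,\qquad V=\eps_i-\eps_k+S,
\end{align*}
where $\Delta=m(X_i)-m(X_j)$ and $S=m(X_i)-m(X_k)$. Then $|\Delta|\le D$ and $|S|\le A$.

\textit{Part (i).} Let $\calF$ record which cube of side $\ell$ contains each observation, and which cubes are active. Given $\calF$, the triples in different active cubes are independent. On $E$, the conditional standard deviations of $\hat u_p$ and $\hat v_p$ are thus at most $C(1+A)/\sqrt{\bar N}$. It remains to bound the conditional bias in one active cube $J$.

By (A3), each moment of $g(\cdot\mid x)$ is $\alpha$-H\"older in $x$. Conditional on all covariates, the means of $U^p$ and $(\eps_i-\eps_k)U^p$ are therefore within $C(D+b^\alpha)$ of $u_p(g_x)$ and $v_p(g_x)$.

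For the remaining term $SU^p$, let $g_J$ be the shape at the center $x_J$ of $J$. The binomial expansion gives
\begin{align*}
\EE[U^p\mid X_1,\dots,X_n]=u_p(g_J)+p\,\Delta\,u_{p-1}(g_J)+O(D^2+\ell^\alpha),
\end{align*}
with no middle term when $p=0$. Given $\calF$, the point $X_k$ has density proportional to $f_X$ on $J$ and is independent of $(X_i,X_j)$. The pair has density proportional to $f_X(x')f_X(x'')$ on the set where $x',x''$ share a subcube of side $h$.

By (A2), the marginal densities of $X_i$ and $X_k$ are both within a factor $1+O(\ell^\alpha)$ of the uniform density on $J$. Since $|m-m(x_J)|\le A$ on $J$, we get $\EE[S\mid\calF]=O(A\ell^\alpha)$. Exchangeability of the pair gives $\EE[\Delta\mid\calF]=0$ and
\begin{align*}
\EE[S\Delta\mid\calF]=\EE[m(X_i)\Delta\mid\calF]=\tfrac12\EE[\Delta^2\mid\calF].
\end{align*}
Thus $\EE[SU^p\mid\calF]=O(A\ell^\alpha+D^2+AD^2)$, which proves (i).

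\textit{Part (ii).} Condition on all covariates and work on $E$. Before clipping, $\hat\kappa_3=\Psi(\hat u,\hat v)$, where
\begin{align*}
\Psi(u,v)=v_2-2u_1v_1-u_2v_0+2u_1^2v_0.
\end{align*}
The conditional means $\bar u_p,\bar v_p$ of $\hat u_p,\hat v_p$ are the corresponding moments of the vector
\begin{align*}
(\eps_1-\eps_2,\ \eps_1-\eps_3)+(\Delta^\circ,S^\circ).
\end{align*}
Here $(\Delta^\circ,S^\circ)$ is the value of $(\Delta,S)$ in a uniformly chosen active cube, independent of the first summand. Now $\Psi(\bar u,\bar v)$ is a mixed central moment of order three, and such moments add over independent summands. The first summand contributes $\kappa_3$, so $|\Psi(\bar u,\bar v)-\kappa_3|\le8AD^2$.

For $p\le2$ we have $|\bar u_p|\le C$ and $|\bar v_p|\le C(1+A)$. The conditional variances of $\hat u_p$ and $\hat v_p$ are at most $C/\bar N$ and $C(1+A)^2/\bar N$. Outside an event of probability $C/\bar N$, all three differences $|\hat u_p-\bar u_p|$ are at most one. Since $\Psi$ is linear in $v$, we then have
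\begin{align*}
|\Psi(\hat u,\hat v)-\Psi(\bar u,\bar v)|\le C\sum_{p\le2}\big\{|\hat v_p-\bar v_p|+(1+A)|\hat u_p-\bar u_p|\big\}.
\end{align*}
Because of the clipping, the exceptional events add at most $C/\bar N$ to the mean squared error. This proves (ii).
\end{proof}

\subsection{Proof of Claim~\ref{claim:shapes}}

\begin{proof}
\textit{The base density.} Let $k$ be the convolution of $\phi$ with the Laplace density $\frac12e^{-|y|}$. Then $k$ is even, $k'<0$ on $(0,\infty)$, $k\asymp e^{-|y|}$, and $k-k''=\phi$. Choose $y_0>0$ so large that $k''(y_0)>0$, and set
\begin{align*}
\omega(y)=(y/y_0)^2e^{1-(y/y_0)^2},\qquad a(y)=\int_{-\infty}^yk'\omega,\qquad g_0=c_0(k-a),
\end{align*}
where $c_0$ normalizes the integral. Since $k'\omega$ is odd, $a$ is even and has Gaussian tails.

We have $g_0'=c_0k'(1-\omega)$, and $\omega\le1$ with equality only at $\pm y_0$. Hence $g_0$ is even, positive and unimodal, and $g_0\asymp e^{-|y|}$. Moreover $\omega'(y_0)=0$, $\omega''(y_0)=-4/y_0^2$ and $\omega'''(y_0)=4/y_0^3$, so
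\begin{align}\label{eq:shoulder}
g_0'(\pm y_0)=0,\qquad g_0''''(\pm y_0)=c_0\{12k''(y_0)/y_0^2-4k'(y_0)/y_0^3\}>0.
\end{align}

\textit{The perturbation.} In this proof, $\widehat f(z)=\int e^{izy}f(y)\,dy$. Put $R=g_0-g_0''=c_0(\phi-a+a'')$, so that $g_0$ is the convolution of $R$ with the Laplace density.

Up to a constant, the transform of $k'\omega$ is the convolution of $\widehat{k'}$ and $\widehat\omega$. The first is bounded by $e^{-t^2/2}$ on the real line, and the second is a polynomial times a Gaussian. The transform of $k'\omega$ is therefore entire, with Gaussian decay in horizontal strips. It vanishes at zero, so $\widehat a$ has the same properties. Consequently
\begin{align*}
|\widehat R(t+iu)|\le Ce^{-ct^2},\qquad t\in\RR,\ |u|\le2.
\end{align*}

Let $\mu(z)=\exp(\sigma^2z^2/2-i\rho z^3/6)$. In this strip the real part of the exponent is at most $C(\sigma^2+\rho)(1+t^2)$. For small $\sigma,\rho\ge0$, it follows that
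\begin{align*}
|\mu(t+iu)-1|\le C(\sigma^2+\rho)(1+|t|^3)e^{ct^2/2}.
\end{align*}
The inverse transform $R_{\sigma,\rho}$ of $\widehat R\mu$ is real. Shifting the contour of integration to $u=\pm2$ gives $|R_{\sigma,\rho}(y)-R(y)|\le C(\sigma^2+\rho)e^{-2|y|}$. The same shift shows that each derivative of $R_{\sigma,\rho}$ in $y$ and $\rho$ is $O(e^{-2|y|})$.

Let $g_{\sigma,\rho}$ be the convolution of $R_{\sigma,\rho}$ with the Laplace density. Its transform is $\widehat g_0\mu$, each of its derivatives is $O(e^{-|y|})$, and
\begin{align*}
|g_{\sigma,\rho}-g_0|\le C(\sigma^2+\rho)\,g_0.
\end{align*}
So $g_{\sigma,\rho}$ is a probability density for $\sigma\le s$ and $\rho\le\bar\rho$, if these constants are small.

\textit{The four properties.} Put $g_\rho=g_{0,\rho}$. The transform shows that its mean is zero and its third moment is $\rho$, so $g_\rho\in\calG$ for large $L$ and (i) holds. It also shows that $\partial_\rho g_\rho=-g_\rho'''/6$, which gives (ii) after integration by parts, and that $g_\rho=g_{s,\rho}*N(0,s^2)$, which is (iii).

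Finally, $g_\rho'=g_0'-\rho g_0''''/6+O(\rho^2)$. By \eqref{eq:shoulder}, for small $\rho>0$ this derivative is negative at $-y_0$, while it is positive at $-2y_0$ and at $-y_0/2$. So $g_\rho$ has a local maximum to the left of $-y_0$ and another to the right of $-y_0/2$. Reducing $\bar\rho$ if necessary gives (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}

\begin{proof}
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $\Lambda$ and $\rho$ under the hypotheses.

\textit{Step 1: scales and bumps.} Put
\begin{align*}
H=n^{-1/d},\qquad \lambda=\frac{\Lambda}{(\log n)^2},\qquad \theta=\frac1{4\log n},
\end{align*}
and define $h_0$ by
\begin{align}\label{eq:h0}
\theta\lambda^3h_0^{3\alpha}=\rho/3,\qquad\text{that is,}\qquad \Lambda^3h_0^{3\alpha}=\tfrac43\rho(\log n)^7.
\end{align}
By \eqref{eq:cond} and $M\le n^2$, we have $n^{-C}\le h_0\le H$. Let
\begin{align*}
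h_q=2^{-q}h_0,\qquad \ell_q=4^qh_0,\qquad 0\le q\le Q,
\end{align*}
where $Q$ is the largest integer with $\ell_Q\le H$. Then $Q\le C\log n$ and $h_q^2\ell_q=h_0^3$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{v\in\mathbb Z^d}\psi(x-v)^2=1$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. Write $\psi_{r,v}(x)=\psi(x/r-v)$ and $\chi_{r,v}(x)=\chi(x/r-v)$. Throughout, we discard functions that vanish on the unit cube. Two facts will be used.
\begin{itemize}
\item For each $x$ and $r$, some $\chi_{r,v}$ equals one within distance $r$ of $x$ and vanishes at distance $4r$ or more.
\item The kernel $K_r(x,y)=\sum_v\psi_{r,v}(x)\psi_{r,v}(y)$ is symmetric, takes values in $[0,1]$, equals one for $x=y$, and vanishes for $|x-y|\ge2r$.
\end{itemize}

Call a list of functions a \emph{family at scale $r$} if each is bounded by $C$ and is $C/r$-Lipschitz, and at most $C$ of them are nonzero at any point. A linear combination of such a family with coefficients bounded by one has $\alpha$-H\"older constant at most $Cr^{-\alpha}$.

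\textit{Step 2: a kernel in three variables.} Let $B=K_{h_0}$ and $P=2B+B^2$, where the square is pointwise. Then $P(x,y)=\sum_u\pi_u(x)\pi_u(y)$, where $\pi_u$ runs over the functions $\sqrt2\,\psi_{h_0,v}$ and $\psi_{h_0,v}\psi_{h_0,v'}$. For each $u$ and $q\ge1$, choose a function $\chi^{q,u}$ among the $\chi_{\ell_q,v}$ that equals one on the support of $\pi_u$. Put $\Gamma_0=1$ and $\Gamma_q=K_{h_q}$ for $q\ge1$. Define
\begin{align*}
T_0(x,y,z)&=B(x,y)B(x,z),\\
T_q(x,y,z)&=\tfrac12\{\Gamma_q(x,y)-\Gamma_{q-1}(x,y)\}\sum_u\pi_u(x)\pi_u(y)\chi^{q,u}(z),\qquad 1\le q\le Q,
\end{align*}
and $T=\sum_{q=0}^QT_q$. Each $T_q$ is bounded by $C$, and vanishes unless $|x-y|\le4h_q$ and $|x-z|\le6\ell_q$.

The values of $T_0$ at $(x,x,y)$, $(x,y,x)$ and $(y,x,x)$ sum to $P(x,y)$. For $q\ge1$, the first of these values of $T_q$ is zero, and each of the other two is $\frac12P(\Gamma_q-\Gamma_{q-1})$ evaluated at $(x,y)$. The sum over $q$ telescopes:
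\begin{align}\label{eq:telescope}
T(x,x,x)=1,\qquad T(x,x,y)+T(x,y,x)+T(y,x,x)=(P\Gamma_Q)(x,y).
\end{align}
The kernel $P\Gamma_Q$ is symmetric, bounded by $3$, and vanishes for $|x-y|\ge2h_Q$.

Expanding the kernels $B$ and $\Gamma_q$, we can write
\begin{align}\label{eq:expand}
T_q(x,y,z)=\sum_{e\in\calE_q}f_e(x)\,\tilde f_e(y)\,\beta_{w(e)}(z),\qquad w(e)\in\calW_q.
\end{align}
For $q=0$, the triples $(f_e,\tilde f_e,\beta_{w(e)})$ are $(\psi_{h_0,v}\psi_{h_0,v'},\ \psi_{h_0,v},\ \psi_{h_0,v'})$ with nonzero first entry. For $q\ge1$ they are $(\pm\frac12\pi_u\psi^*,\ \pi_u\psi^*,\ \chi^{q,u})$. Here $\psi^*$ runs over the bumps defining $\Gamma_q$ for the plus sign and over those defining $\Gamma_{q-1}$ for the minus sign, with $\psi^*=1$ for $\Gamma_0$.

The set $\calW_q$ indexes the distinct bumps at scale $\ell_q$, so many terms $e$ may share one $w$. The functions $f_e,\tilde f_e$ with $e\in\calE_q$ form a family at scale $h_q$, and the $\beta_w$ with $w\in\calW_q$ form a family at scale $\ell_q$. We regard the index sets for different $q$ as disjoint.

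\textit{Step 3: a path of priors.} Let $0\le\tau\le1/2$. Choose a smooth function $\zeta$ with bounded derivatives such that $|\zeta|\le1/2$, $0\le\zeta'\le\theta$, and $\zeta(z)=\theta z$ for $|z|\le\log n$. Draw
\begin{itemize}
\item independent pairs $(Z_w,\tilde Z_w)$, each standard bivariate normal with correlation $\tau$;
\item given these, independent pairs $(N_e,\tilde N_e)$, each standard bivariate normal with correlation $-\zeta(Z_{w(e)})$;
\item independently of the above, independent standard normals $G_{r,v}$ for dyadic $r\in[h_0,H]$.
\end{itemize}
Set
\begin{align*}
m=\lambda\sum_{q=0}^Q\Big\{\ell_q^\alpha\sum_{w\in\calW_q}\tilde Z_w\beta_w+h_q^\alpha\sum_{e\in\calE_q}(N_ef_e+\tilde N_e\tilde f_e)\Big\}+\lambda\sum_rr^\alpha\sum_vG_{r,v}\chi_{r,v}.
\end{align*}
There are at most $n^C$ coefficients, and each is marginally standard normal. With probability $1-o(1)$, all are at most $C\sqrt{\log n}$ in absolute value. There are $O(\log n)$ families, so on this event the H\"older constant of $m$ is at most $C\lambda(\log n)^{3/2}\le\Lambda$.

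At time $\tau$, let the errors be independent with density $g_{2\tau\rho}$. We will show that the laws of the sample at $\tau=0$ and $\tau=1/2$ are at total variation distance $o(1)$. Conditioning the two priors on (A1) changes this distance by $o(1)$ and gives $\Pi_0$ and $\Pi_1$.

\textit{Step 4: the derivative along the path.} Fix distinct design points $x_1,\dots,x_n$ and a smooth $F:\RR^n\to[0,1]$ with bounded derivatives. Let $\Phi(\tau)=\EE F(Y_1,\dots,Y_n)$ at time $\tau$. Write $\partial_i$ for the derivative in the $i$th argument, and $\partial_f=\sum_if(x_i)\partial_i$.

We use the formula of Price (1958): if $(Z,\tilde Z)$ is standard bivariate normal with correlation $\tau\in(-1,1)$, and $W$ is bounded and smooth with bounded derivatives, then
\begin{align*}
\frac d{d\tau}\EE W(Z,\tilde Z)=\EE\,\frac{\partial^2W}{\partial Z\,\partial\tilde Z}(Z,\tilde Z).
\end{align*}
Take $W$ to be the conditional mean of $F(Y)$ given all the pairs $(Z_w,\tilde Z_w)$, and let $w\in\calW_q$. Differentiating $W$ in $\tilde Z_w$ applies the operator $\lambda\ell_q^\alpha\partial_{\beta_w}$ to $F$. The variable $Z_w$ enters only through the correlations of the pairs $(N_e,\tilde N_e)$. By Price's formula for those pairs, differentiating in $Z_w$ applies the operator
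\begin{align*}
-\zeta'(Z_w)\,\lambda^2h_q^{2\alpha}\sum_{e:\,w(e)=w}\partial_{f_e}\partial_{\tilde f_e}.
\end{align*}
Now apply Price's formula to each pair $(Z_w,\tilde Z_w)$, and Claim~\ref{claim:shapes}(ii) to each error. Using $h_q^2\ell_q=h_0^3$ and \eqref{eq:h0}, we obtain
\begin{align}\label{eq:deriv}
\Phi'(\tau)=\frac\rho3\,\EE\Big[\sum_i\partial_i^3F-\sum_e\frac{\zeta'(Z_{w(e)})}\theta\,\partial_{f_e}\partial_{\tilde f_e}\partial_{\beta_{w(e)}}F\Big].
\end{align}

By Claim~\ref{claim:shapes}(iii), we may write $\eps_i=\tilde\eps_i+s\xi_i$, where the $\xi_i$ are standard normals independent of everything else. Integration by parts in $\xi$ shows that $|\EE_\xi\,\partial_i\partial_j\partial_kF|\le C$. Replacing $\zeta'/\theta$ by one in \eqref{eq:deriv} therefore changes it by at most $n^C\,\PP(|N(0,1)|>\log n)=o(1)$, uniformly in $F$, $\tau$ and the design.

After this replacement, \eqref{eq:expand} turns the second sum into $\sum_{i,j,k}T(x_i,x_j,x_k)\partial_i\partial_j\partial_kF$. By \eqref{eq:telescope}, its terms with $i=j=k$ cancel the first sum, and
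\begin{align}\label{eq:resid}
\Phi'(\tau)=-\frac\rho3\,\EE\Big[\mathcal D_*F+\sum_{q=0}^Q\mathcal D_qF\Big]+o(1),
\end{align}
where
\begin{align*}
\mathcal D_*=\sum_{i<j}(P\Gamma_Q)(x_i,x_j)\,\partial_i\partial_j(\partial_i+\partial_j),\qquad
\mathcal D_q=\sum_{i,j,k\text{ distinct}}T_q(x_i,x_j,x_k)\,\partial_i\partial_j\partial_k.
\end{align*}

\textit{Step 5: integration by parts.} Let $\Xi$ be the standard normal vector consisting of all $\xi_i$ and all $G_{r,v}$. It is independent of the other random variables. For any deterministic array $(t_{abc})$,
\begin{align}\label{eq:hermite}
\Big|\EE\sum_{a,b,c}t_{abc}\frac{\partial^3F(Y)}{\partial\Xi_a\,\partial\Xi_b\,\partial\Xi_c}\Big|\le\sqrt6\,\Big(\sum_{a,b,c}t_{abc}^2\Big)^{1/2}.
\end{align}
Indeed, three integrations by parts turn the expectation into that of $F(Y)$ times a Hermite polynomial of degree three in $\Xi$. The second moment of this polynomial is six times the squared norm of the symmetrized array. Since $|F|\le1$, the Cauchy--Schwarz inequality gives \eqref{eq:hermite}.

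To apply this bound, we express the derivatives in \eqref{eq:resid} as derivatives in $\Xi$. For the first two factors of each term we use $\partial_i=s^{-1}\partial/\partial\xi_i$. The last factor is $\sum_{i\in I}\partial_i$, where $I$ is a singleton or a pair at distance at most $2h_Q$. Let $r_I$ be the smaller of $H$ and the distance from the first point of $I$ to the nearest design point outside $I$. There are two cases.
\begin{itemize}
\item If $\Lambda r_I^\alpha<(\log n)^3$, write the last factor as $s^{-1}\sum_{i\in I}\partial/\partial\xi_i$.
\item If $\Lambda r_I^\alpha\ge(\log n)^3$, then $r_I\ge16h_0$ for large $n$, by \eqref{eq:h0}. Take the dyadic $r\in(r_I/8,r_I/4]$, so that $2h_0<r\le H$. Some $\chi_{r,v}$ equals one at the points of $I$ and zero at all other design points. Write the last factor as $(\lambda r^\alpha)^{-1}\partial/\partial G_{r,v}$.
\end{itemize}
In both cases the last factor is the derivative along a vector $a_I$ in the space of $\Xi$, and
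\begin{align}\label{eq:aI}
\|a_I\|_2^2\le\frac{C(\log n)^6}{\max(1,\Lambda r_I^\alpha)^2}\le C(\log n)^6\,\Omega\,r_I^{-d/2},\qquad
\Omega=\frac{M^{3/2}}{n^3}\,\rho_n^{-2-d/(2\alpha)}.
\end{align}
The second inequality follows from the definition \eqref{eq:rho}, since $r_I\le H$.

The vectors $a_{\{k\}}$ for different $k$ are multiples of different coordinate vectors. Terms with different $(i,j)$ differ in their first two factors. Hence, within each of the operators $\mathcal D_*$ and $\mathcal D_q$, the arrays of the individual terms are mutually orthogonal. By \eqref{eq:hermite} and \eqref{eq:aI},
\begin{align*}
|\EE\mathcal D_*F|\le C(\log n)^3\sqrt{\Omega S_*},\qquad |\EE\mathcal D_qF|\le C(\log n)^3\sqrt{\Omega S_q},
\end{align*}
where
\begin{align*}
S_*&=\sum_{i<j}\mathbf 1\{|x_i-x_j|\le2h_Q\}\,r_{\{i,j\}}^{-d/2},\\
S_q&=\sum_{i,j,k\text{ distinct}}\mathbf 1\{|x_i-x_j|\le4h_q,\ |x_i-x_k|\le6\ell_q\}\,r_{\{k\}}^{-d/2}.
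\end{align*}
These bounds do not depend on $F$ or $\tau$. Integrate \eqref{eq:resid} over $\tau$ and take the supremum over $F$. The total variation distance between the two laws of the responses, given the design, is at most
\begin{align}\label{eq:tv}
C\rho(\log n)^3\sqrt\Omega\,\Big(\sqrt{S_*}+\sum_{q=0}^Q\sqrt{S_q}\Big)+o(1).
\end{align}

\textit{Step 6: averaging over the design.} We have $\int_{|u|\le r}|u|^{-d/2}du=Cr^{d/2}$. Fix a point $x$, and let $r(x)$ be the smaller of $H$ and the distance from $x$ to the nearest of at most $n$ independent uniform points. Then
\begin{align*}
\EE\,r(x)^{-d/2}\le H^{-d/2}+n\int_{|u|\le H}|u|^{-d/2}du\le CH^{-d/2}.
\end{align*}
Since $nH^d=1$ and $H<4\ell_Q$, this gives
\begin{align*}
\EE S_*\le Cn^2h_Q^dH^{-d/2}=Cn^3h_Q^dH^{d/2}\le Cn^3h_0^{3d/2}.
\end{align*}
In $S_q$, use
\begin{align*}
r_{\{k\}}^{-d/2}\le|X_k-X_i|^{-d/2}+|X_k-X_j|^{-d/2}+r(X_k)^{-d/2},
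\end{align*}
where $r(X_k)$ is computed from the other $n-3$ points. Integrate over those points, then over $X_k$, and then over $X_j$. As $\ell_q\le H$,
\begin{align*}
\EE S_q\le Cn^3h_q^d\big(\ell_q^{d/2}+\ell_q^dH^{-d/2}\big)\le Cn^3h_q^d\ell_q^{d/2}=Cn^3h_0^{3d/2}.
\end{align*}

By \eqref{eq:h0}, $h_0^{3d/2}=CM^{-3/2}\{\rho(\log n)^7\}^{d/(2\alpha)}$. By Jensen's inequality and $Q\le C\log n$, the mean of \eqref{eq:tv} is at most
\begin{align*}
C(\log n)^{4+7d/(4\alpha)}\,(\rho/\rho_n)^{1+d/(4\alpha)}+o(1).
\end{align*}
This is $o(1)$, because $\rho/\rho_n\le(\log n)^{-8}$. The design has the same law at both ends of the path, so this mean bounds the total variation distance between the two laws of the sample.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shape}}

\begin{proof}
\textit{Upper bound.} By the Arzel\`a--Ascoli theorem and the common envelope, $\calG$ is compact in the supremum norm, and each $u_p$ and $v_p$ is continuous on it. By \eqref{eq:kotlarski}, these functionals determine all moments. They therefore separate the points of $\calG$, whose moment generating functions are finite near zero.

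It follows that for each $\delta$ there are $p_0$ and $\delta'>0$ such that, for $g,\tilde g\in\calG$,
\begin{align*}
\sum_{p\le p_0}\{|u_p(g)-u_p(\tilde g)|+|v_p(g)-v_p(\tilde g)|\}\le2\delta'\quad\Longrightarrow\quad\|g-\tilde g\|_\infty\le\delta.
\end{align*}
Otherwise, a convergent subsequence of counterexamples with $p_0\to\infty$ and $\delta'\to0$ would give two different densities with the same functionals. By the definition of $\hat g$, it is enough that the total error of the estimates $\hat u_p,\hat v_p$, $p\le p_0$, be at most $\delta'$ with probability at least $3/4$.

Let $n=\lceil KM^\gamma\rceil$ and let $0<\eta<1$. Take $b^\alpha\asymp\eta$, and choose the other scales as follows, rounding each down to a dyadic number.
\begin{itemize}
\item If $d\le4\alpha$, take $h=\ell$ with $D=A\asymp\eta$. Then $\bar N\asymp\eta^{3d/\alpha}K^3$.
\item If $d>4\alpha$, take $\ell\asymp n^{-1/d}$ and $D\asymp\eta A^{-1/2}$. Then $A\asymp(M/n)^{\alpha/d}\to\infty$, and
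\begin{align*}
\frac{\bar N}{A^2}\asymp\eta^{2d/\alpha}\,\frac{n^2}M\Big(\frac nM\Big)^{1/2+2\alpha/d}\asymp\eta^{2d/\alpha}K^{5/2+2\alpha/d}.
\end{align*}
\end{itemize}
For fixed $\eta,K$ and large $\Lambda$, we have $h\le\ell\le b$, and the conditions of Proposition~\ref{prop:moments} hold. In both cases $D+b^\alpha+AD^2\le C\eta$. Also $A\ell^\alpha\le(M/n^2)^{\alpha/d}\to0$, since $\gamma>1/2$. Choose $\eta$ small and then $K$ large, in terms of $p_0$ and $\delta'$. Proposition~\ref{prop:moments}(i) and Markov's inequality give the required accuracy.

\textit{Lower bound.} Let $n=\lceil M^\gamma/(\log M)^{C_1}\rceil$. For large $\Lambda$ we have $n\le M\le n^2$, and $M/n$ grows polynomially. By \eqref{eq:rho2}, $\rho_n$ is a fixed positive power of $M^\gamma/n$. So \eqref{eq:cond} holds with $\rho=\bar\rho$ if $C_1$ is large enough.

By Proposition~\ref{prop:hide}, the two worst-case error probabilities of any test of $g_0$ against $g_{\bar\rho}$ sum to at least $3/4$. The same is true with fewer observations. If $\delta\le\delta_0=\|g_0-g_{\bar\rho}\|_\infty/3$, an estimator as in the definition of $n^*$ would give a test whose error probabilities sum to at most $1/2$. Hence $n^*(\Lambda,\delta)>n$.
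\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

\begin{proof}
\textit{Upper bound.} Since $|\kappa_3|\le12L$, we may assume $\rho_n\le1$. Let $\ell_*$ be the minimizer identified after \eqref{eq:rho}, and define $h_*$ by $\Lambda^3h_*^{2\alpha}\ell_*^\alpha=\rho_n$. Then \eqref{eq:rho} gives
\begin{align*}
\frac{\max(1,\Lambda\ell_*^\alpha)^2}{n^3h_*^d\ell_*^d}=\rho_n^2.
\end{align*}
Round $\ell_*$ and $\min(h_*,\ell_*)$ down to dyadic numbers $\ell$ and $h$. Then $D^3\le AD^2\le\rho_n\le1$, so Proposition~\ref{prop:moments}(ii) applies.

If $h_*\le\ell_*$, both of its terms are $O(\rho_n)$. If $h_*>\ell_*$, then $\Lambda\ell_*^\alpha<1$, which forces $\ell_*=n^{-1/d}$. In that case $\bar N\asymp n$, and the error is $O(\rho_n+n^{-1/2})$.

\textit{Lower bound.} By Claim~\ref{claim:shapes}(i), the $\chi^2$ divergence of $g_\rho$ from $g_0$ is at most $C\rho^2$. Comparing these two densities with $m=0$ and $\rho=cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.

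Now suppose $\rho_n\ge n^{-1/2}$. The rate $\rho_n$ is continuous and increasing in $\Lambda$, and is less than one at $\Lambda=1$. If $\rho_n>1$, decrease $\Lambda$ until $\rho_n=1$, which only shrinks the class. We may thus assume $\rho_n\le1$, and then $M\le n^{1/\gamma}\le n^2$.

We also have $\rho_n\le(M/n)^{3\alpha/d}$. This is clear if $n\le M$. If $n\ge M$, it follows from $\rho_n^{d/\alpha}=(M/n)^3n^{-2}\rho_n^{-4}$ and $\rho_n\ge n^{-1/2}$.

Hence $\rho=\rho_n/(\log n)^8$ satisfies \eqref{eq:cond} for large $n$. The third moments under the two hypotheses of Proposition~\ref{prop:hide} are $0$ and $\rho$. Under one of them, any estimator errs by at least $\rho/2$ with probability at least $3/8$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item M. G. Akritas and I. Van Keilegom. Non-parametric estimation of the residual distribution. \emph{Scandinavian Journal of Statistics}, 28, 2001.
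\item P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\item E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.
\item S. Efromovich. Estimation of the density of regression errors. \emph{Annals of Statistics}, 33, 2005.
\item D. Evans and A. J. Jones. Non-parametric estimation of residual moments and covariance. \emph{Proceedings of the Royal Society A}, 464, 2008.
\item Z. Gao and T. Hastie. LinCDE: Conditional density estimation via Lindsey's method. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2107.12713.
\item S. L. Heston. A closed-form solution for options with stochastic volatility with applications to bond and currency options. \emph{Review of Financial Studies}, 6, 1993.
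\item R. J. Hyndman, D. M. Bashtannyk, and G. K. Grunwald. Estimating and visualizing conditional densities. \emph{Journal of Computational and Graphical Statistics}, 5, 1996.
\item W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}, 31, 2018.
\item I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20, 1967.
\item T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. \emph{Journal of Multivariate Analysis}, 65, 1998.
\item A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer. The sample complexity of multireference alignment. \emph{SIAM Journal on Mathematics of Data Science}, 1, 2019.
\item R. Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory}, 4, 1958.
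\item J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. Institute of Mathematical Statistics, 2008.
\item R. Samb. Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439, 2010.
\item Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48, 2020.
\item L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36, 2008.
\end{list}

\end{document}
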